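# Designs of Fixed Order in Boosting of Arbitrarily Many Quantum Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting can classify an unknown quantum state by measuring $T$ copies with weak POVMs and taking a weighted vote. For Haar-random inputs, a state $T$-design has been proposed as the training set, so that the order of the design grows with the number of classifiers. Here we show that it need not grow. On any $t$-design, every weighted vote accepts with the same probability as on Haar-random states, up to $\tilde O(t^{-1/4})$. The bound is uniform in the number of copies, the measurements, the weights and the dimension $d$. We determine the worst-case error for all $t$ and $d$ up to logarithmic factors: it is $\tilde\Theta\big((t+t^2/d)^{-1/4}\big)$. The order that guarantees accuracy $\epsilon$ is therefore $\tilde\Theta(\min\{\epsilon^{-4},\sqrt d\,\epsilon^{-2}\})$. In high dimension this is the square of the order needed for a threshold on an exact expectation value. The loss is caused by measurement noise, and it already occurs for one POVM used with two different weights.

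---

*Introduction—* A learning machine sees finitely many examples, but it is judged on the whole distribution of inputs. Whether the two performances agree usually depends on the size of the model. The question matters for AdaBoost [1], whose model is a weighted vote that gains one weak classifier in every round.

Wang, Ma, Hsieh and Yung [2] extended AdaBoost to probabilistic and quantum classifiers, and later quantum boosting algorithms have concentrated on running time [3–5]. Ref. [2] also considers quantum data. The input is a Haar-random pure state, and each of the $T$ weak classifiers measures its own copy. Since the Haar measure is hard to prepare, the authors suggest a finite ensemble with the same $T$-copy average, that is, a state $T$-design. The size of such an ensemble grows without bound as boosting proceeds. We ask whether a design of *fixed* order $t$ can serve for *all* $T$.

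There are reasons to expect that it cannot. With enough copies, tomography distinguishes any finite ensemble from the Haar measure. A $t$-design does reproduce the joint law of any $t$ of the outcomes. However, two distributions on $T$ bits can agree on every set of $\Omega(T)$ bits and still be distinguished by a majority vote [6].

Two lines of work come closest to our question. First, bounded independence fools halfspaces [7] and quadratic threshold functions [8], and matching $\tilde O(k^2/\epsilon^2)$ Gaussian moments was recently shown to fool threshold functions of degree $k$ with error $\epsilon$ [9]. These results concern deterministic functions of bounded degree, whereas a vote is random and its acceptance probability has degree up to $T$. Second, 2-designs look Haar random to several classes of shallow circuits that hold polynomially many copies [10, 11]. A vote has no bound on the number of copies or on the complexity of a measurement.

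In this Letter, we show that a fixed order suffices, and we find that order up to logarithmic factors in every dimension. The $\epsilon^{-2}$ law of Refs. [7, 9] fails for votes and is replaced by $\epsilon^{-4}$.

*Weighted Votes—* Let $\psi$ be a unit vector in $\mathbb C^d$ with $d\ge2$, let $\mu$ be the Haar measure, and write $\langle A\rangle=\langle\psi|A|\psi\rangle$. A *polynomial of degree at most $k$* is a linear combination of products of at most $k$ such expectation values. A probability measure $\nu$ on states is a *$t$-design* if $\mathbb E_\nu P=\mathbb E_\mu P$ for all polynomials $P$ of degree at most $t$.

For $j=1,\dots,T$, the $j$-th copy of $\psi$ is measured with a POVM $\{E_j(x)\}_x$ that has finitely many real outcomes $x$. Given $\psi$, the outcomes $X_j$ are independent, and $\mathbb E_\psi$ denotes the average over them. A *score* is a random variable

$$S=\langle A\rangle+\sum_{j=1}^T X_j ,\tag{1}$$

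where $A$ is Hermitian. The corresponding *vote* outputs $+1$ if $S>0$ and $-1$ otherwise.

The strong classifiers of Ref. [2] have $A=0$ and $X_j=\alpha_jH_j$, with $H_j=\pm1$ the outcome of a binary POVM. The case $T=0$ is a *halfspace* $\operatorname{sgn}\langle A\rangle$.

Halfspaces are the natural labels in this setting. The mean $\mathbb E_\psi S$ has the form $\langle B\rangle$. For a label $y(\psi)=\pm1$, Jensen's inequality gives

$$\mathbb E_\mu\mathbb E_\psi e^{-yS}\ \ge\ \mathbb E_\mu e^{-y\langle B\rangle}\ \ge\ \Pr_\mu[\,y\ne\operatorname{sgn}\langle B\rangle\,].$$

Hence any label on which the exponential cost becomes small is close to a halfspace.

*Designs as Training Sets—* Our results depend on $t$ and $d$ only through

$$\kappa=\sqrt{t+t^2/d}\,.$$

**Theorem 1** (Upper bound for all votes). *For every $r\ge1$ there is a constant $C_r$ with the following property. Take any $r$ votes, acting on disjoint sets of copies of the same state, and any $t$-design $\nu$. The joint laws of the $r$ outputs under $\nu$ and under $\mu$ differ in total variation by at most*

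$$C_r\,\kappa^{-1/2}\ln^4(2\kappa).$$

*If all the votes are halfspaces, they differ by at most $C_r\,\kappa^{-1}\ln^6(2\kappa)$.*

The halfspace bound is included for comparison. Its dimension-free rate $\tilde O(t^{-1/2})$ is the one known for Gaussians [9].

**Theorem 2** (Lower bound for one POVM). *There is a constant $c>0$ with the following property. For all $d\ge2$ and $t\ge1$, there are a finite, equally weighted $t$-design $\nu$ and a score $S=\sum_j\alpha_jH_j$ such that*

$$\Pr_\nu[S>0]-\Pr_\mu[S>0]\ \ge\ c\,\kappa^{-1/2}.$$

*All the $H_j$ come from the same binary POVM, and the $\alpha_j$ take two values.*

**Corollary** (Order of the training set). *Fix $r$, and let the label be a Boolean function of $r-1$ halfspaces. There is an order*

$$t=\tilde O\big(\min\{\epsilon^{-4},\sqrt d\,\epsilon^{-2}\}\big)$$

*such that, on every $t$-design, the classification error of every vote is within $\epsilon$ of its error on Haar-random states. Up to logarithmic factors, no smaller order gives this guarantee.*

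Sufficiency follows from Theorem 1, applied to the vote together with the halfspaces. Necessity follows from Theorem 2 with a constant label. The guarantee covers all votes at once, so it includes a vote trained on the design for any number of rounds. Some restriction on the label is unavoidable, because a finite design has Haar measure zero.

*Upper Bound—* The weights of a vote can lie on arbitrarily many scales. We select one scale, separate the large outcomes from the small ones as in the classical theory of independent sums [12], and smooth the threshold at that scale. Smoothing with a band-limited kernel follows Ref. [8].

Below, constants $C$ and $O(\cdot)$ depend only on $r$. Set

$$n=\Big\lfloor \frac{c_r\kappa}{\ln^6(2\kappa)}\Big\rfloor,\qquad \ell=\lceil\ln n\rceil,\qquad n_*=n\min\{n,\sqrt d\},$$

where the small constant $c_r$ is chosen last. We may assume that $n$ is large, since otherwise $\kappa$ is bounded and Theorem 1 is trivial. As $\kappa\min\{\kappa,\sqrt d\}\le2t$, we have

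$$n_*\ell^6\le2c_r\,t.\tag{2}$$

Write $\hat x=\max\{-1,\min\{1,x\}\}$. For a score (1), define a matrix $V$, a traceless matrix $M$ and a number $b$ by

$$V=\sum_{j,x}\hat x^2E_j(x),\qquad b\,\mathbb I+M=A+\sum_{j,x}\hat x\,E_j(x).$$

Put $v=\operatorname{tr}V/d$ and $\sigma=(\operatorname{tr}M^2)^{1/2}/d$. With $m_j=\mathbb E_\psi\hat X_j$ and $h_j=X_j-\hat X_j$, the score decomposes as

$$S=b+m+\xi+h,\qquad m=\langle M\rangle,\quad \xi=\sum_j(\hat X_j-m_j),\quad h=\sum_jh_j.\tag{3}$$

We call the score *normalized* if $\max\{v,\sigma\}=n$ and zero is a median of every $X_j$ on the maximally mixed state. The following two lemmas are proved in the appendix.

**Lemma 1** (Anticoncentration). *A normalized score satisfies $\sup_z\Pr_\mu[|S-z|\le1]\le\delta$ with $\delta=C\ell/\sqrt n$. For a halfspace one can take $\delta=C/n$.*

**Lemma 2** (Polynomial approximation). *Let the score be normalized, let $|\theta|\le1$, and let $G:\mathbb R\to\mathbb C$ satisfy $|G|\le1$. There is a polynomial $P$ of degree at most $t/r$ such that, for every $t$-design $\nu$,*

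$$\big\|\,e^{\mathrm i\theta m}\,\mathbb E_\psi\big[G(h)e^{\mathrm i\theta\xi}\big]-P\,\big\|_{L^r(\nu)}\le C\ell/n^2 .$$

*Proof of Theorem 1.* We first normalize each score. Add to it the constant $-2n\eta$ and $n$ fair coins with values $\pm\eta$, which are outcomes of the POVM $\{\mathbb I/2,\mathbb I/2\}$. The new score lies in $[S-3n\eta,S-n\eta]$, so its output tends to that of $S$ as $\eta\downarrow0$. By dominated convergence, it suffices to treat such padded scores.

Move a median of each $X_j$ into $A$, choosing zero for the coins, and multiply the score by $u>0$. Then $v$ and $\sigma$ are continuous in $u$ and vanish as $u\to0$, while $v\ge n$ at $u=1/\eta$. Some $u$ therefore normalizes the score. When all the votes are halfspaces, we discard the constant ones and rescale the others without padding.

Next, let $\omega$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $\phi$ be the convolution of $\omega$ with $\mathbf 1_{x>0}+C/(1+x^2)$. For large enough $C$,

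$$\mathbf 1_{x\ge0}\le\phi(x)\le\mathbf 1_{x>0}+\frac{C'}{1+x^2},\qquad \phi'(x)=\int_{-1}^1g(\theta)e^{\mathrm i\theta x}\,d\theta,\tag{4}$$

with $g$ continuous. By (3),

$$\phi(S)=\phi(b+h)+\int_{-1}^1g(\theta)\,e^{\mathrm i\theta(b+h)}\,\frac{e^{\mathrm i\theta(m+\xi)}-1}{\mathrm i\theta}\,d\theta .$$

Apply $\mathbb E_\psi$ to this identity. The range $|\theta|\le n^{-2}$ contributes at most $Cn^{-2}(|m|+\langle V\rangle^{1/2})$. Its $L^r(\nu)$ norm is $O(1/n)$ by (B3) in the appendix. The remaining terms form a combination, with total weight $O(\ell)$, of functions covered by Lemma 2. On $n^{-2}\le|\theta|\le1$ the integral is a uniform limit of Riemann sums, so a finite combination suffices.

Thus $\mathbb E_\psi\phi(S)$ is within $O(1/n)$ of one polynomial of degree at most $t/r$, both in $L^r(\nu)$ and in $L^r(\mu)$. The same argument applies to $\mathbb E_\psi\phi(-S)$.

Now fix a pattern of $r$ outputs. Let $F_i(\psi)$ be the probability that vote $i$ gives its prescribed output $\pm1$. Put $F_i^+=\mathbb E_\psi\phi(\pm S_i)$, and let $P_i$ be its approximating polynomial. By (4) and Lemma 1, $0\le F_i\le F_i^+\le C$ and $\mathbb E_\mu(F_i^+-F_i)\le C\delta$. The product $\prod_iP_i$ has degree at most $t$, so it has the same mean under $\nu$ and $\mu$. Hölder's inequality gives

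$$\mathbb E_\nu\prod_iF_i\ \le\ \mathbb E_\nu\prod_iF_i^+\ \le\ \mathbb E_\mu\prod_iF_i^++\frac Cn\ \le\ \mathbb E_\mu\prod_iF_i+C\delta .$$

This holds for each of the $2^r$ patterns, so the total variation distance is $O(\delta)$. Substituting the value of $n$ proves both bounds. ∎

*Lower Bound—* The vote in Theorem 2 uses one detector in two groups. The first group has unit weights and produces a Poisson count with mean $\lambda(\psi)$ of order $\kappa$. The second group is much larger and has tiny negative weights, so it subtracts $\lambda(\psi)$ almost without noise.

The acceptance probability is then close to $\Pr[\mathrm{Poi}(\lambda)>\lambda]$. Because the count is an integer, this is a sawtooth function of $\lambda$. Over a typical range of states it has of order $\kappa$ teeth, each of height of order $\kappa^{-1/2}$. Polynomials of degree $t$ cannot resolve the teeth, so a design can favor their tops. The full proof is in the appendix.

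*Discussion and Conclusion—* We have shown that the order of a design used for boosting is set by the desired accuracy and need not depend on the number of classifiers. Table I compares the cases. By Carathéodory's theorem, there are weighted $t$-designs with at most $\binom{d+t-1}{t}^2$ states, so the size of the training set is also independent of $T$.

**Table I.** Order at which every design has error at most $\epsilon$, with no limit on the number of copies.

| Classifier | Order |
|---|---|
| Threshold on an exact expectation value | $\tilde\Theta(\min\{\epsilon^{-2},\sqrt d\,\epsilon^{-1}\})$ |
| Weighted vote of single-copy measurements | $\tilde\Theta(\min\{\epsilon^{-4},\sqrt d\,\epsilon^{-2}\})$ |
| Arbitrary function of single-copy outcomes | No finite order |

Exact designs are not required. Suppose that $|\mathbb E_\nu P-\mathbb E_\mu P|\le\eta\|P\|_{L^2(\mu)}$ for all $P$ of degree at most $t$. This difference equals $\mathbb E_\mu[Pq]$ for a real polynomial $q$ of degree at most $t$ with $\|q\|_{L^2(\mu)}\le\eta$. These polynomials form a unitarily invariant space of dimension at most $d^{2t}$, so $|q|\le d^t\eta$. After normalization, $\nu+(d^t\eta-q)\mu$ is an exact design. Theorem 1 therefore holds for $\nu$ with an additional error $d^t\eta$. On qubits, random circuits of size polynomial in $t$ and $\log d$ make this term negligible [13].

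The guarantee concerns classification error. It does not say that AdaBoost finds the same coefficients on the design as on the Haar measure. It also uses the fact that the POVMs of a trained vote do not depend on earlier outcomes for the same input. Otherwise the last one could announce the result of tomography. Two questions remain open: whether the logarithms can be removed, and what order is needed when each weak classifier measures several copies jointly.

## Appendix A: Proof of Lemma 1

Under $\mu$, the vector $(|\psi_1|^2,\dots,|\psi_d|^2)$ is uniform on the simplex, in any orthonormal basis. In particular, for a unit vector $e$, the variable $s=d|\langle e|\psi\rangle|^2$ has density

$$(1-1/d)(1-s/d)^{d-2}\le1,\qquad 0\le s\le d.\tag{A1}$$

Also $\mathbb E_\mu m=0$ and $\mathbb E_\mu m^2=\sigma^2d/(d+1)$.

For a halfspace, $\sigma=n$ and $S=b+m$ is a linear function on the simplex. Its density is log-concave, and is therefore at most the reciprocal of its standard deviation [14]. This gives $\delta=C/n$.

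For a general score, put $\chi_j=\mathbb E_\psi e^{\mathrm i\theta(X_j-m_j)}$ and $\chi=\prod_j\chi_j$. Esseen's concentration inequality [12] gives

$$\sup_z\Pr_\mu[|S-z|\le1]\le C\int_{-1}^1\big|\mathbb E_\mu[e^{\mathrm i\theta m}\chi]\big|\,d\theta.\tag{A2}$$

Given $\psi$, let $X_j'$ be an independent copy of $X_j$, and define

$$D_\theta=\sum_j\mathbb E_\psi\big[1-\cos\theta(X_j-X_j')\big],\qquad D=\sum_j\mathbb E_\psi\min\{1,(X_j-X_j')^2\}.$$

Since $D_\theta=\sum_j(1-|\chi_j|^2)$, we have $|\chi|\le e^{-D_\theta/2}$ and $\prod_{k\ne j}|\chi_k|\le e^{(1-D_\theta)/2}$.

We also need the standard estimate

$$\int_{-1}^1e^{-D_\theta/2}\,d\theta\le\frac C{\sqrt{1+D}}.\tag{A3}$$

To see it, note that $D_\theta$ is a convex combination of the functions $D(1-\cos\theta z)/\hat z^2$ with $z\ne0$. By Jensen's inequality, it suffices to treat one $z$. Use $1-\cos u\ge2\pi^{-2}\operatorname{dist}(u,2\pi\mathbb Z)^2$. For $|z|\le1$, the integral is bounded by a Gaussian integral of size $O(D^{-1/2})$. For $|z|>1$, it covers $O(|z|)$ periods, each contributing $O(|z|^{-1}D^{-1/2})$.

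**Case $v=n$.** Let $\bar D$ be the value of $D$ when the copies are maximally mixed. For that state zero is a median, so given $X_j$ we have $|X_j-X_j'|\ge|X_j|$ with probability at least $1/2$. Hence $\bar D\ge n/2$.

Diagonalizing the POVM elements writes $D/\bar D$ as a convex combination of products $ss'$, where $s$ and $s'$ both have density (A1). Convexity and $ss'\ge\min\{s,s'\}^2$ give

$$\mathbb E_\mu(1+D)^{-1/2}\le2\int_0^1(1+ns^2/2)^{-1/2}\,ds\le C\ell/\sqrt n .$$

Together with (A2) and (A3), this settles the case.

**Case $\sigma=n$ and $v\le n$.** We show that $e^{\mathrm i\theta m}$ oscillates faster than $\chi$ varies. Derivatives are taken on the real unit sphere $S^{2d-1}$.

*Variation of $\chi$.* Let a dot denote the derivative along a unit tangent vector $\dot\psi$. Fix $j$, and write $q_x=\langle E_j(x)\rangle$ and $\tilde q_x=\langle\dot\psi|E_j(x)|\dot\psi\rangle$. Both are probability distributions. Moreover $\sum_x\dot q_x=0$, and Cauchy–Schwarz gives $|\dot q_x|\le2\sqrt{q_x\tilde q_x}$. Direct differentiation yields

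$$|\dot\chi_j|=\Big|\sum_{x,y}\dot q_x\,q_y\,e^{\mathrm i\theta y}\rho(x,y)\Big|,\qquad \rho(x,y)=e^{\mathrm i\theta(x-y)}-1-\mathrm i\theta(\hat x-\hat y).$$

For $|\theta|\le1$,

$$|\rho(x,y)|\le(|\hat x|+|\hat y|)\Big(|e^{\mathrm i\theta(x-y)}-1|+2|\theta|\min\{1,|x-y|\}\Big).$$

If $|x|,|y|\le1$, this follows from $|\rho|\le\theta^2(x-y)^2/2$. Otherwise the first factor is at least one, and it follows from the triangle inequality.

Apply Cauchy–Schwarz to the sum over $j,x,y$:

$$\sum_j|\dot\chi_j|\le2\Big(2\langle\dot\psi|V|\dot\psi\rangle+2\langle V\rangle\Big)^{1/2}\Big(\sqrt{2D_\theta}+2|\theta|\sqrt D\Big).$$

Since $\|V\|\le\operatorname{tr}V\le dn$ and $\sqrt{D_\theta}\,e^{-D_\theta/2}\le1$, the product rule gives

$$|\dot\chi|\le C\sqrt{dn}\,\Big(1+|\theta|\sqrt D\,e^{-D_\theta/2}\Big).\tag{A4}$$

*Oscillation of $m$.* We have

$$|\nabla m|^2=4\big(\langle M^2\rangle-\langle M\rangle^2\big),\qquad \nabla^2m=-4dm,\qquad \|\operatorname{Hess}m\|\le4\|M\|\le4dn .$$

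Put $\Gamma=|\nabla m|^2/(dn^2)$. Since $\mathbb E_\mu|\nabla m|^2=4d\,\mathbb E_\mu m^2$, its mean is $4d/(d+1)\ge1$.

In the eigenbasis of $M$, $\Gamma$ is a nonnegative, nonconstant, concave polynomial on the simplex. By the Brunn–Minkowski inequality, $\beta(z)=-\ln\Pr_\mu[\Gamma>z]$ is convex. It is also nondecreasing with $\beta(0)=0$, and $\beta(\Gamma)$ is exponentially distributed with mean one. Jensen's inequality gives $\beta(1)\le\beta(\mathbb E_\mu\Gamma)\le1$. Hence $\Pr_\mu[\Gamma\le z]\le\beta(z)\le z$ for $0\le z\le1$, and so

$$\mathbb E_\mu\Gamma^{-1/2}\le2,\qquad \mathbb E_\mu(1+n\Gamma)^{-2}\le1/n.\tag{A5}$$

*Integration by parts.* The smooth vector field $w=\nabla m/(|\nabla m|^2+dn)$ satisfies

$$w\cdot\nabla m=1-\frac1{1+n\Gamma},\qquad |w|\le\frac1{n\sqrt{d\Gamma}},\qquad |\operatorname{div}w|\le\frac{4|m|/n+8}{1+n\Gamma}.$$

By (A5) and Cauchy–Schwarz, $\mathbb E_\mu|\operatorname{div}w|\le12/\sqrt n$. The identity $\mathbb E_\mu\operatorname{div}(e^{\mathrm i\theta m}\chi w)=0$, together with (A4) and (A5), now gives

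$$\begin{aligned}\big|\mathbb E_\mu[e^{\mathrm i\theta m}\chi]\big|&\le\mathbb E_\mu\frac1{1+n\Gamma}+\frac1{|\theta|}\mathbb E_\mu\big[|\operatorname{div}w|+|w\cdot\nabla\chi|\big]\\&\le\frac C{\sqrt n}\Big(\frac1{|\theta|}+\mathbb E_\mu\big[\Gamma^{-1/2}\sqrt D\,e^{-D_\theta/2}\big]\Big).\end{aligned}$$

In (A2), use this bound for $|\theta|\ge n^{-1/2}$ and the bound $1$ elsewhere. The term $1/|\theta|$ integrates to $O(\ell)$. The last expectation integrates to $O(1)$ by (A3) and (A5). The total is $O(\ell/\sqrt n)$. ∎

## Appendix B: Proof of Lemma 2

Let $\nu$ be any $t$-design, write $\|\cdot\|_q$ for the $L^q(\nu)$ norm, and set $p=4r\ell$. Each factor approximated below receives a polynomial of degree $k=O(n_*\ell^5)$ that does not depend on $\nu$. By (2), a small enough $c_r$ ensures $pk\le t$.

**Moments.** For Hermitian $B$ with $\|B\|\le d/2$,

$$\mathbb E_\mu e^{\langle B\rangle}\le\det(\mathbb I-B/d)^{-1}\le\exp\Big(\frac{\operatorname{tr}B}d+\frac{\operatorname{tr}B^2}{d^2}\Big).\tag{B1}$$

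Indeed, if $\psi$ is the direction of a standard complex Gaussian vector $\gamma$, then $\langle B\rangle=\mathbb E[\gamma^\dagger B\gamma/d\mid\psi]$, and Jensen's inequality applies.

Now let $Y=\langle B\rangle$ with $0\le B\le da\,\mathbb I$, and put $\bar Y=\operatorname{tr}B/d$. By (B1), $\mathbb E_\mu e^{Y/2a}\le e^{\bar Y/a}$. Using $z_+^q\le q!\,e^z$ with $z=Y/2a-\bar Y/a$, and then the design property, we obtain

$$\|Y\|_q\le2\bar Y+2aq\qquad(q=1,\dots,t).\tag{B2}$$

Applying (B1) to $\pm M/2n$ and (B2) to $V$ gives, for a normalized score,

$$\|m\|_{2r}+\|\langle V\rangle\|_r=O(n).\tag{B3}$$

**Damping a series.** A truncated series can be very large in the tail of $Y$. We suppress the tail with a Chebyshev-type factor, a device used for the extension theorem of Ref. [15].

**Lemma 3.** *Let $Y$ be as above, with $1/(4p)\le a=O(n)$ and $a\bar Y=O(n^2)$. Suppose that $f=\sum_{i\ge0}f_i$, where $f_i$ is a polynomial of degree at most $i$, and that for all $\psi$*

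$$|f|\le1,\qquad \sum_i|f_i|z^i\le2e^{zY}\quad(0\le z\le2).$$

*Then $\|f-P\|_p\le n^{-2}$ for a polynomial $P$ of degree $O(n_*\ell^5)$.*

*Proof.* Define

$$R=\lceil6\bar Y+18ap\ell\rceil,\qquad K=48R,\qquad L=48K\ell,$$

$$J=\Big\lceil\min\big\{10^5ap\ell,\ \sqrt{da/R}\big\}\Big\rceil,\qquad \Lambda=4J^2R,\qquad k=K+JL.$$

Then $3\ell\le R=O(n^2\ell)$, $aR=O(n^2\ell^2)$ and $k=O(JR\ell)$.

The bound $J=O(a\ell^2)$ gives $k=O(n^2\ell^5)$, and also $\Lambda\le n^5$ for large $n$. On the other hand, $JR\le R+\sqrt{daR}$ and $\bar Y\le(da\bar Y)^{1/2}=O(n\sqrt d)$, which give $k=O(n\sqrt d\,\ell^3)$. Hence $k=O(n_*\ell^5)$.

Markov's inequality and (B2) with $q=3p\ell$ show that

$$\Pr_\nu[Y>R]\le3^{-3p\ell}\le n^{-3p}.\tag{B4}$$

Let $Q=\sum_{i<K}f_i$. Taking $z=2$ in the hypothesis gives

$$|f-Q|\le2^{1-K}e^{32R}\le2n^{-3}\qquad(Y\le16R).$$

Taking $z=1/(1+Y)$ gives $|Q|\le6(1+Y)^K$ everywhere. Since $6(1+\Lambda)^K\le n^{6K}\le e^{L/8}$,

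$$|Q|\le e^{L/8}\max\{1,Y/\Lambda\}^K .$$

On $[0,\Lambda]$, write $Y=\Lambda\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, and put

$$u(Y)=\Big(\frac{\sin J\vartheta}{J\sin\vartheta}\Big)^2,\qquad \Phi(Y)=\sum_{i>L/2}\binom Li u^i(1-u)^{L-i}.$$

Here $u$ is a polynomial of degree $J-1$ in $Y$, with $0\le u\le1$ and $1-Y/(4R)\le u\le4R/Y$ on $[0,\Lambda]$. The lower bound uses $(\sin z/z)^2\ge1-z^2/3$ and $\vartheta\le\frac\pi2\sin\vartheta$.

Thus $0\le\Phi\le1$ on $[0,\Lambda]$. By Hoeffding's inequality, $\Phi\ge1-e^{-L/8}$ for $Y\le R$, and $\Phi\le e^{-L/8}$ for $16R\le Y\le\Lambda$. For $Y>\Lambda$, the extremal growth of Chebyshev polynomials gives $|\Phi|\le(4Y/\Lambda)^{JL}$.

The polynomial $P=\Phi Q$ has degree at most $k$, and these estimates combine to

$$|f-P|\le3n^{-3}+3\cdot\mathbf 1_{Y>R}+(8Y/\Lambda)^k\,\mathbf 1_{Y>\Lambda}.$$

If $J\ge\sqrt{da/R}$, then $Y\le da\le\Lambda$ and the last term vanishes. Otherwise $J\ge10^5ap\ell$, and (B2) gives

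$$\|Y\|_{pk}\le R+4\cdot48^2\,ap\ell JR\le J^2R/4=\Lambda/16 .$$

The last term then has $L^p$ norm at most $2^{-k}\le n^{-3}$. With (B4), we get $\|f-P\|_p\le7n^{-3}\le n^{-2}$. ∎

**The measurement factor.** We verify the hypothesis of Lemma 3 for $f=\mathbb E_\psi[G(h)e^{\mathrm i\theta\xi}]$. For $\mathcal J\subseteq\{1,\dots,T\}$, let

$$G_{\mathcal J}=\sum_{\mathcal I\subseteq\mathcal J}(-1)^{|\mathcal J\setminus\mathcal I|}\,G\Big(\sum_{j\in\mathcal I}h_j\Big).$$

Then $G(h)=\sum_{\mathcal J}G_{\mathcal J}$ and $|G_{\mathcal J}|\le2^{|\mathcal J|}$. Also $G_{\mathcal J}=0$ unless $|X_j|>1$ for all $j\in\mathcal J$. Define

$$f_i=\sum_{|\mathcal J|+l=i}\mathbb E_\psi\Big[G_{\mathcal J}\frac{(\mathrm i\theta\xi)^l}{l!}\Big].$$

Expand $\xi^l$. A term with $l'$ factors of the form $m_j$ involves at most $|\mathcal J|+l-l'$ outcomes. Hence $f_i$ has degree at most $i$.

Put $Z_j^\pm=2\cdot\mathbf 1_{|X_j|>1}\pm(\hat X_j-m_j)$. Then

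$$\sum_i|f_i|z^i\le\mathbb E_\psi\Big[e^{z|\xi|}\prod_j\big(1+2z\mathbf 1_{|X_j|>1}\big)\Big]\le\sum_\pm\prod_j\mathbb E_\psi e^{zZ_j^\pm}.$$

With $v_j=\mathbb E_\psi\hat X_j^2$, we have $|Z_j^\pm|\le4$, $\mathbb E_\psi Z_j^\pm\le2v_j$ and $\mathbb E_\psi(Z_j^\pm)^2\le9v_j$. So $\mathbb E_\psi e^{zZ_j^\pm}\le1+Czv_j$ for $0\le z\le2$.

Since $\sum_jv_j=\langle V\rangle$ and $\|V\|\le\operatorname{tr}V\le dn$, Lemma 3 applies with $Y=C\langle V\rangle$ and $a=Cn$. None of these bounds involves $T$.

**The factor $e^{\mathrm i\theta m}$.** We split the spectrum of $M$ by sign and size, refining the decomposition of Ref. [8]. In the eigenbasis of $M$,

$$\theta m=\sum_ia_i(s_i-1),\qquad s_i=d|\psi_i|^2,\qquad \sum_ia_i^2\le n^2 .$$

Let $Y_0$ be the part of this sum with $|a_i|\le1/(4p)$. For these indices, $\sum a_i^2\le\min\{n^2,d\}\le n_*$. So (B1) gives $\mathbb E_\mu e^{2p|Y_0|}\le2e^{4p^2n_*}$.

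Truncate the Taylor series of $e^{\mathrm iY_0}$ before degree $k=8pn_*$. The error is at most $|Y_0|^k/k!$, whose $p$-th power is a polynomial of degree at most $t$. We may therefore evaluate its norm under $\mu$. As $|Y_0|^k/k!\le2^{-k}e^{2|Y_0|}$, this norm is at most $2^{1-k}e^{4pn_*}\le n^{-2}$.

Divide the other indices into the groups $\{i:a/2<\pm a_i\le a\}$, where $a=2^j/(4p)<2n$ and $j\ge1$. For large $n$ there are at most $4\ell-2$ groups. Up to a constant phase, each contributes a factor $e^{\pm\mathrm iY}$, where $Y=\sum|a_i|s_i$ is summed over the group. Here $a\bar Y\le2\sum a_i^2\le2n^2$, so Lemma 3 applies to the Taylor series of this factor.

**The product.** The function in Lemma 2 is now a product of at most $4\ell$ factors. Each has modulus at most one and lies within $n^{-2}$ of a polynomial in $L^{4r\ell}(\nu)$. By Hölder's inequality, the product of these polynomials has $L^r(\nu)$ error at most

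$$(1+n^{-2})^{4\ell}-1=O(\ell/n^2).$$

Its degree is at most $4\ell\cdot t/p=t/r$. ∎

## Appendix C: Proof of Theorem 2

Let $s=d|\psi_1|^2$. By (A1), its density is at least $1/e$ on $[1/2,1]$. Constants in this appendix are absolute, and $n$ is a new parameter.

**A Bernstein inequality.** If $P(s)\ge0$ on $[0,d]$ and $\deg P\le t$, then

$$\int_{1/2}^1|P'(s)|\,ds\le4e\kappa\,\mathbb E_\mu P.\tag{C1}$$

To prove this, let $k=\lceil t/2\rceil$. The Markov–Lukács theorem [16] gives $P=U^2+s(d-s)W^2$, where $U$ and $W$ are real polynomials with $\deg U\le k$ and $\deg W\le k-1$. Therefore $P=\sum_{i=1}^d|g_i|^2$, with $g_1=U(s)$ and $g_i=d\,\psi_1\bar\psi_iW(s)$ for $i\ge2$.

Each $g_i$ has degree at most $2k$ in the real coordinates of $S^{2d-1}$. Expansion in spherical harmonics gives

$$\mathbb E_\mu|\nabla g_i|^2\le2k(2k+2d-2)\,\mathbb E_\mu|g_i|^2\le4d\kappa^2\,\mathbb E_\mu|g_i|^2 .$$

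By Cauchy–Schwarz, $\mathbb E_\mu|\nabla P|\le4\sqrt d\,\kappa\,\mathbb E_\mu P$. Since $|\nabla s|=2\sqrt{s(d-s)}\ge\sqrt d$ on $[1/2,1]$, (C1) follows.

**The vote.** Let $n$ be an even integer, to be chosen of order $\kappa$. Put $\lambda=n(1+s)$ and take $N\ge2n(1+d)$. Use the binary POVM whose element for the outcome $+1$ is

$$\frac nN\big(\mathbb I+d\,|1\rangle\langle1|\big).$$

This outcome has probability $\lambda/N\le1/2$. Set

$$S=\sum_{j=1}^NH_j-\frac1N\sum_{j=N+1}^{N+N^2}H_j,\qquad F_N(s)=\Pr_\psi[S>0].$$

Given $\psi$, the score has mean zero, variance at least $2n$ and bounded independent summands. The Berry–Esseen theorem [12] gives

$$|F_N(s)-1/2|\le C/\sqrt n\qquad(0\le s\le d).\tag{C2}$$

As $N\to\infty$, $S/2$ converges in law to $\mathrm{Poi}(\lambda)-\lambda$. Hence $F_N\to F=\Pr[\mathrm{Poi}(\lambda)>\lambda]$ wherever $\lambda$ is not an integer.

The integer values of $\lambda$ cut $[1/2,1]$ into $n/2$ intervals of length $1/n$. Inside each interval, Stirling's formula gives

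$$F'(s)=n\Pr\big[\mathrm{Poi}(\lambda)=\lfloor\lambda\rfloor\big]\ge c\sqrt n .$$

So on each interval, the $L^1$ distance from $F$ to any constant is at least $cn^{-3/2}/4$. By bounded convergence, we can fix $N$ so that the same distance for $F_N$ is at least $cn^{-3/2}/8$.

**Polynomial majorants.** Suppose that $P\ge F_N$ on $[0,d]$ and $\deg P\le t$, and put $\Delta=\mathbb E_\mu(P-F_N)$. By (C2), the polynomial $P-1/2+C/\sqrt n$ is nonnegative and has mean at most $\Delta+2C/\sqrt n$.

On each small interval, compare $P$ with its value at the left endpoint. Summing over the intervals and using (C1), we get

$$e\Delta\ \ge\int_{1/2}^1|P-F_N|\,ds\ \ge\ \frac c{16\sqrt n}-\frac1n\int_{1/2}^1|P'|\,ds\ \ge\ \frac c{16\sqrt n}-\frac{4e\kappa}n\Big(\Delta+\frac{2C}{\sqrt n}\Big).$$

Choose $n=2\lceil C'\kappa\rceil$ with $C'$ a large constant. Then $\Delta\ge c'\kappa^{-1/2}$ for every such $P$.

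**The design.** We use the duality theorem for the moment problem [17]. For a bounded upper semicontinuous function $f$ on $[0,d]$, the maximum of $\mathbb Ef$ over laws with the first $t$ moments of (A1) equals

$$\inf\{\mathbb E_\mu P:\ P\ge f,\ \deg P\le t\}.$$

Some such law therefore satisfies $\mathbb EF_N\ge\mathbb E_\mu F_N+c'\kappa^{-1/2}$.

Draw $s$ from this law. Set $\psi=\big(\sqrt{s/d}\,e^{\mathrm i\varphi},\sqrt{1-s/d}\,\psi'\big)$, with an independent uniform phase $\varphi$ and an independent uniform unit vector $\psi'\in\mathbb C^{d-1}$. Averaging a polynomial of degree at most $t$ over $\varphi$ and $\psi'$ gives a polynomial of degree at most $t$ in $s$. Hence the law $\nu_0$ of $\psi$ is a $t$-design.

Finally, we use the theorem of Seymour and Zaslavsky [18]. For a probability measure of full support on a path-connected space, the integrals of finitely many continuous integrable functions equal their averages over one finite set. Apply it to $(\nu_0+\mu)/2$, with $F_N$ and a basis of the polynomials of degree at most $t$ as the functions. The resulting set is an equally weighted $t$-design $\nu$ with

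$$\mathbb E_\nu F_N-\mathbb E_\mu F_N\ge\tfrac12c'\kappa^{-1/2}.\qquad∎$$

*Remark.* The lower bound for halfspaces in Table I also follows from (C1). If $P\ge0$ has degree at most $t$ and $P(3/4)\ge1$, then

$$1\le\int_{1/2}^1(2P+|P'|)\,ds\le6e\kappa\,\mathbb E_\mu P.$$

By duality, some $t$-design gives mass at least $1/(6e\kappa)$ to the event $s=3/4$. One of the halfspaces $\{s>3/4\}$ and $\{s<3/4\}$ then has error at least $1/(12e\kappa)$.
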